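# One Popcount per Neuron: The Optimal Hyperdimension of Binary Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperdimensional computing and binary neural networks replace a real inner product by the Hamming distance between two binary vectors of length $N$. Random sign embeddings, on which G-Nets are built, reproduce all inner products of unit vectors in $\mathbb R^p$ to accuracy $\varepsilon$ with $N=O(p/\varepsilon^2)$. Counting only requires $N\gtrsim p\log(1/\varepsilon)$. We show that the optimal hyperdimension, over all encoders of the weights and the data and all monotone readouts, is $\Theta(p/\varepsilon)$. To reach it, weights and data must be encoded differently: for $p\gtrsim\log(1/\varepsilon)$, every common encoder needs $p/\varepsilon^2$ bits up to a factor of $\log^3(1/\varepsilon)$. The optimal construction needs no training. It converts an $n\times p$ layer into a binary layer with root-mean-square error $O(\sqrt{np}/N)$, where the G-Net guarantee is $O(\sqrt{n\log n/N})$, and its concentration is the best possible for an affine readout.

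## 1 Introduction

Hyperdimensional computing (HDC) represents data and models by long binary vectors and compares them through their Hamming distance [14]. A neuron of a binary neural network performs the same operation, an XOR followed by a popcount. All bits have equal significance, so the hardware is simple and no single fault is serious. The cost is the length $N$ of the vectors, called the hyperdimension.

Aghasi, Marshall, Pourmand and Whiting [1] recently showed how to move a trained real network, a G-Net, into Hamming space without retraining. They encode each weight vector and each input by $x\mapsto\mathtt{sign}(Gx)$, where $G$ is Gaussian. By Grothendieck's identity, the popcount estimates the arcsine of the inner product, and the arcsine is absorbed into the activation. Accuracy $\varepsilon$ on all pairs of unit vectors in $\mathbb R^p$ takes $N=O(p/\varepsilon^2)$. Euclidean error $\varepsilon$ for a layer of $n$ neurons at a fixed input takes $N=O(n\log n/\varepsilon^2)$. The authors identify the required hyperdimension as a key question for HDC, and its size as a limitation of their method.

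These bounds describe one encoder. They leave open whether a better one, designed or learned, could approach the $p\log(1/\varepsilon)$ bits of ordinary positional arithmetic. As a function of the precision, the gap is exponential.

In this paper, we close this gap. The optimal hyperdimension is $\Theta(p/\varepsilon)$, with absolute constants, in every dimension and at every accuracy. Random sign embeddings can therefore be improved quadratically in the precision, and no further. We also identify two features of the G-Net embedding that prevent this improvement: the use of one encoder for weights and data, and the arcsine kernel. In high dimension, each of them alone forces $N\gtrsim p/\varepsilon^2$ up to logarithms.

The lower bounds are the main contribution. To our knowledge, earlier lower bounds beyond counting concern hyperplane encoders [4, 6], finite point sets [6, 16], or scalars [15], and none gives the product of the dimension and a power of $1/\varepsilon$ for arbitrary encoders. Our upper bound combines two known tools: Kashin's theorem [9] and a scalar multiplier from unary computing [15]. Appendix A gives a more detailed comparison.

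Section 2 formulates the problem and states the main theorems. Section 3 presents the construction and its layer and network guarantees. Section 4 explains why it is optimal, and Section 5 treats symmetric embeddings. Section 6 discusses consequences and limitations. All proofs are in the Appendix.

**Notations.** The unit sphere and unit ball of $\mathbb R^p$ are $\mathbb S^{p-1}$ and $\mathbb B_2^p$. The normalized Hamming distance is $\mathcal D_H$, and $\mathcal D_G$ is the angle divided by $\pi$. The letters $c,C,\varepsilon_0$ denote positive absolute constants, which may change between occurrences. Logarithms are natural, and $\Lambda=\log(1/\varepsilon)$. For a matrix $R$, $\|R\|_{L^r}$ is the $L^r$ norm of a uniformly random entry. For a kernel on the sphere, it is the $L^r$ norm at two independent uniform points.

## 2 Hyperdimension Problem

We allow arbitrary encoders, and ask only that the Hamming distance respect the order of inner products up to a given resolution.

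**Definition 2.1.** A *binary embedding* of hyperdimension $N$ is a pair of maps $\psi,\phi:\mathbb S^{p-1}\to\{-1,1\}^N$, applied to weights and data respectively. Its score is
$$M(w,x)=\langle\psi(w),\phi(x)\rangle=N\big(1-2\mathcal D_H(\psi(w),\phi(x))\big).$$
The embedding is *$\varepsilon$-faithful* if, for all unit vectors $w,x,w',x'$,
$$\langle w,x\rangle\ge\langle w',x'\rangle+\varepsilon\quad\Longrightarrow\quad M(w,x)>M(w',x').$$
It is *symmetric* if $\psi=\phi$. We write $N_*(p,\varepsilon)$ for the least hyperdimension of an $\varepsilon$-faithful embedding, and $N_{\rm sym}(p,\varepsilon)$ for the least hyperdimension of a symmetric one.

Faithfulness is equivalent, up to a constant factor in $\varepsilon$, to having an accurate monotone readout. If a nondecreasing $g$ satisfies $|g(M(w,x))-\langle w,x\rangle|<\varepsilon/2$ everywhere, then the embedding is $\varepsilon$-faithful. Conversely, for an $\varepsilon$-faithful embedding, the nondecreasing function $g(z)=\sup\{\langle w,x\rangle:M(w,x)\le z\}$ satisfies
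$$|g(M(w,x))-\langle w,x\rangle|\le\varepsilon.\tag{1}$$
No regularity or efficiency is assumed. For instance, $\psi(w)$ may be the output of any training procedure.

**Theorem 2.1.** *For all $p\ge2$ and $0<\varepsilon\le1/2$,*
$$c\,\frac p\varepsilon\le N_*(p,\varepsilon)\le C\,\frac p\varepsilon.$$

**Theorem 2.2.** *For all $0<\varepsilon\le1/2$ and $p\ge32\log(1/\varepsilon)$,*
$$c\,\frac{p}{\varepsilon^2\log^3(1/\varepsilon)}\le N_{\rm sym}(p,\varepsilon)\le C\,\frac p{\varepsilon^2}.$$

The upper bound in Theorem 2.2 is the known guarantee for random signs [11], recalled in [1, Proposition 2.1]. The lower bound shows that they are nearly optimal among all symmetric embeddings, whatever monotone readout is used.

## 3 Asymmetric Embedding Main Idea

The construction has two steps. The first writes an inner product exactly as an average of $3p$ products of bounded numbers.

**Lemma 3.1.** *There is an absolute constant $K$ such that, for every $p$, there are maps $f_1,f_2:\mathbb B_2^p\to[-1,1]^{3p}$ with*
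$$\langle w,x\rangle=\frac{K^2}{3p}\langle f_1(w),f_2(x)\rangle\qquad\text{for all }w,x\in\mathbb B_2^p.$$

This is a form of Grothendieck's *inequality*, whose connection with Kashin decompositions is known in Banach space theory (see [12]). It takes the place of Grothendieck's identity, with the constant $K^2$ replacing the arcsine.

The second step multiplies two scalars by pairing an evenly spread bit pattern with a thermometer code, as in [15]. For $a,b\in[-1,1]$, offsets $\zeta,\zeta'\in[0,1)$ and $j=1,\dots,k$, define
$$\mathtt{spread}(a;\zeta)_j=2\Big(\big\lfloor j\tfrac{1+a}2+\zeta\big\rfloor-\big\lfloor(j-1)\tfrac{1+a}2+\zeta\big\rfloor\Big)-1,$$
$$\mathtt{therm}(b;\zeta')_j=\begin{cases}1,&j\le k\frac{1+b}2+\zeta',\\-1,&\text{otherwise.}\end{cases}$$
Both are vectors in $\{-1,1\}^k$.

**Lemma 3.2.** *The difference $\langle\mathtt{spread}(a;\zeta),\mathtt{therm}(b;\zeta')\rangle-kab$ has absolute value at most $8$. It has mean zero when $\zeta,\zeta'$ are independent and uniform.*

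**Definition 3.1 (Asymmetric embedding).** Let $N=3pk$, and draw independent uniform offsets $\zeta_i,\zeta_i'$ for $i\le3p$. For $w,x\in\mathbb B_2^p$, set
$$\psi(w)=\big(\mathtt{spread}(f_1(w)_i;\zeta_i)\big)_{i\le3p},\qquad\phi(x)=\big(\mathtt{therm}(f_2(x)_i;\zeta_i')\big)_{i\le3p}.$$
For a matrix $W$, the binary matrix $\psi(W)$ is obtained by encoding each row.

**Theorem 3.1.** *The embedding of Definition 3.1 has the following properties.*

*(a) For every choice of offsets and all $w,x\in\mathbb B_2^p$,*
$$\Big|\frac{K^2}NM(w,x)-\langle w,x\rangle\Big|\le24K^2\frac pN.$$

*(b) For fixed $w,x$ and $u>0$, this error is at most $20K^2\sqrt{pu}/N$ with probability at least $1-2e^{-u}$.*

*(c) If $x$ and the rows of $W\in\mathbb R^{n\times p}$ lie in $\mathbb B_2^p$, then*
$$\Big(\mathbb E\Big\|\frac{K^2}N\psi(W)\phi(x)-Wx\Big\|_2^2\Big)^{1/2}\le14K^2\frac{\sqrt{np}}N.$$

For a square layer, part (c) gives root-mean-square error $\varepsilon$ with $N=O(n/\varepsilon)$. The corresponding hyperdimension in [1, Section 4] is $O(n\log n/\varepsilon^2)$.

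### 3.1 Network Consistency

Since the popcounts estimate $Wx$ itself, the real network needs no special activation. Let $\sigma$ be an element-wise $1$-Lipschitz activation with $\sigma(0)=0$, and let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have operator norm at most one. Starting from $y_0=\tilde y_0=x\in\mathbb B_2^{n_0}$, set
$$y_\ell=\sigma(W_\ell y_{\ell-1}),\qquad\tilde y_\ell=\sigma\Big(\frac{K^2}{N_\ell}\psi_\ell(W_\ell)\,\phi_\ell(\Pi\tilde y_{\ell-1})\Big).$$
Here $\Pi$ is the projection onto the unit ball, $N_\ell$ is a multiple of $3n_{\ell-1}$, and the layers use independent offsets.

**Theorem 3.2.** *For every depth $L$ and every input $x\in\mathbb B_2^{n_0}$,*
$$\big(\mathbb E\|\tilde y_L-y_L\|_2^2\big)^{1/2}\le14K^2\sum_{\ell=1}^L\frac{\sqrt{n_\ell n_{\ell-1}}}{N_\ell}.$$

By homogeneity, this covers every ReLU network without biases, with the error measured relative to the product of the operator norms.

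## 4 Optimality of the Asymmetric Embedding

A score takes at most $N+1$ values, which gives $N\gtrsim1/\varepsilon$. Counting codewords gives $N\gtrsim p$. The task is to prove that these two costs multiply.

Our first result shows this up to a logarithm for a much larger class of readouts. They need not be monotone, and they may depend on the exact real weights.

**Theorem 4.1.** *Let $p\ge200$ and $\varepsilon\le1/240$. Suppose that for every $w$ there is a function $g_w$ with $|g_w(M(w,x))-\langle w,x\rangle|\le\varepsilon$ for all $x$. Then*
$$N\ge c\,\frac{p}{\varepsilon\log(1/\varepsilon)}.$$

Removing the logarithm uses the fact that scores are integers. Rounding an inner product to an integer costs at most $1/2$, but destroys its low rank. Rounding each of its $m$ terms separately keeps the rank small, at a cost of order $m$. The next lemma shows that this cost is unavoidable.

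**Lemma 4.1.** *Let $m\ge100$ and $q\ge2$ be integers, and put $d=\lfloor m/100\rfloor$. Let $Z$ be an integer matrix indexed by $a,b\in\{0,\dots,q-1\}^m$, with real rank at most $q^5m$. For any $\beta\in\mathbb R$, the matrix*
$$R_{ab}=Z_{ab}-\beta-\langle a,b\rangle/q$$
*satisfies $\|R\|_{L^{2d}}>d/40$. In particular, $\max_{a,b}|R_{ab}|>m/8000$.*

To deduce Theorem 2.1, we show that the score of a faithful embedding is within $O(\varepsilon N)$ of a smooth function of the inner product. On a short interval that function is nearly affine, and Lemma 4.1 forces $\varepsilon N\gtrsim p$.

The same lemma shows that the concentration bound in Theorem 3.1(b) is optimal.

**Theorem 4.2.** *Let $N\ge p\ge200$, and let $(\psi,\phi)$ be a random binary embedding with any distribution. Suppose that constants $\alpha,\beta\in\mathbb R$ and $\rho>0$ satisfy*
$$\mathbb P\big\{|\alpha M(w,x)+\beta-\langle w,x\rangle|>\rho\sqrt u\big\}\le2e^{-u}$$
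*for all $w,x\in\mathbb S^{p-1}$ and $u>0$. Then $\rho\ge c\sqrt p/N$.*

## 5 Symmetric Embedding

When $\psi=\phi$, the Hamming distance induces a pseudometric on the sphere. The triangle inequality prevents its rotational average from being smooth at angle zero. As a result, the embedding has substantial energy in spherical harmonics of high degree. We isolate that energy with a filter that does not amplify errors. The filtered score has rank at most $N$, is large on the diagonal on average, and is small on all but an exponentially small fraction of pairs. Alon's rank argument [2] then gives Theorem 2.2.

The arcsine kernel has the same singularity. It is therefore expensive even for asymmetric encoders with real coordinates.

**Proposition 5.1.** *Let $\varepsilon\le\varepsilon_0$ and $p\ge32\log(1/\varepsilon)$. For bounded measurable maps $\psi,\phi:\mathbb S^{p-1}\to\mathbb R^N$, put*
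$$E(w,x)=\langle\psi(w),\phi(x)\rangle-\tfrac2\pi\arcsin\langle w,x\rangle.$$

*(a) If $|E(w,x)|\le\varepsilon$ for all $w,x$, then $N\ge cp/(\varepsilon^2\log^3(1/\varepsilon))$.*

*(b) If the maps are random, jointly measurable and uniformly bounded, and $\mathbb E\,E(w,x)^2\le\varepsilon^2$ for all $w,x$, then $N\ge c/(\varepsilon^2\log^2(1/\varepsilon))$.*

## 6 Concluding Discussion

**Relevance to Other Binary Designs.** In high dimension, replacing Gaussian hyperplanes by structured, learned or nonlinear features saves at most logarithmic factors in the uniform guarantee, as long as the embedding stays symmetric or keeps the arcsine kernel. Giving up both saves a factor of $1/\varepsilon$.

**Cost of a Binary Layer versus a Floating Point Layer.** Theorem 2.1 gives the price of having no significant bits: $\Theta(1/\varepsilon)$ bits per real weight, against $\Theta(\log(1/\varepsilon))$ when arbitrary arithmetic is allowed. In return, flipping any fraction $\delta$ of the bits of $\psi(w)$ changes the estimate in Theorem 3.1 by at most $2K^2\delta$.

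**Limitations.** The lower bounds concern one popcount per inner product and the whole sphere. They do not cover weighted combinations of popcounts, encoders adapted to a smaller data set, or neurons that need only the correct sign. In particular, we do not claim that Theorem 3.2 is optimal among all architectures. Logarithmic gaps remain in Theorems 2.2 and 4.1, and Theorem 4.2 assumes sub-Gaussian tails. Our encoder solves a convex program in dimension $3p$, and we have not optimized $K$ or tested the construction numerically.

# Appendix

## A An Overview of Binary Embeddings

**Hyperplane Encoders.** Random signs are a standard similarity hash [5]. Uniform guarantees appear in [13, 11, 6]. For optimally placed hyperplanes in fixed dimension, Bilyk and Lacey [4] obtain the order $\varepsilon^{-2+2/p}$, up to logarithms and constants depending on $p$. Theorem 2.2 concerns arbitrary symmetric maps and tracks the dependence on $p$.

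**Lower Bounds for Arbitrary Maps.** The closest precursor of Theorem 2.2 is [16, Theorem 3.3], which also allows any monotone link and adapts Alon's bound. It uses $2p$ points of $\mathbb S^{p-1}$ and gives the order $\log p/(\varepsilon^2\log(1/\varepsilon))$. The filter in Appendix G is what allows us to replace $\log p$ by $p$, at the cost of two more logarithms of $1/\varepsilon$.

**Asymmetry and Unary Arithmetic.** Neyshabur et al. [10] show that asymmetric hashes can be much shorter than symmetric ones for particular finite similarity matrices. Wu [15] analyzes unbiased scalar multiplication of bit streams with error $O(1/k)$, and Lemma 3.2 is a version of that scheme. Noise-shaping embeddings [8] obtain rapidly decaying quantization error by taking weighted combinations of bits, so they lie outside Definition 2.1.

## B Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** We use Kashin's theorem [9] in the following form. There is an absolute constant $K$ such that, with probability greater than $1/2$, a uniformly random $2p$-dimensional subspace $F\subset\mathbb R^{3p}$ satisfies
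$$\|z\|_2\le\frac K{\sqrt{3p}}\|z\|_1\qquad\text{for all }z\in F.$$
By a union bound, there is an orthogonal decomposition $\mathbb R^{3p}=F_0\oplus F_1\oplus F_2$ into $p$-dimensional subspaces such that both $F_1^\perp$ and $F_2^\perp$ have this property. Identify $\mathbb R^p$ with $F_0$. For $v\in\mathbb B_2^p$ and $i=1,2$, duality gives
$$\min_{y\in F_i}\|v+y\|_\infty=\max\{\langle v,z\rangle:z\in F_i^\perp,\ \|z\|_1\le1\}\le\frac K{\sqrt{3p}}.$$
Let $y_i(v)$ be the shortest vector in $F_i$ with $\|v+y_i(v)\|_\infty\le K/\sqrt{3p}$, and set $f_i(v)=\frac{\sqrt{3p}}K(v+y_i(v))$. Orthogonality gives $\langle w+y_1(w),x+y_2(x)\rangle=\langle w,x\rangle$. ∎

**Proof of Lemma 3.2.** The sum of the first $j$ entries of $\mathtt{spread}(a;\zeta)$ is $S_j=2\lfloor j\frac{1+a}2+\zeta\rfloor-j$. Thus $|S_j-ja|\le2$ and $\mathbb ES_j=ja$.

The thermometer code begins with $J=\lfloor k\frac{1+b}2+\zeta'\rfloor$ ones. Here $|2J-k-kb|\le2$ and $\mathbb E(2J-k)=kb$. The inner product is
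$$2S_J-S_k=(2J-k)a+2(S_J-Ja)-(S_k-ka).$$
It differs from $kab$ by at most $2+4+2$. Averaging over $\zeta$ and then $\zeta'$ gives $kab$. ∎

## C Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** By the two lemmas,
$$\frac{K^2}NM(w,x)-\langle w,x\rangle=\frac{K^2}N\sum_{i=1}^{3p}e_i,$$
where the $e_i$ are independent, have mean zero, and satisfy $|e_i|\le8$. This gives (a). Hoeffding's inequality gives $\mathbb P\{|\sum_ie_i|>s\}\le2e^{-s^2/(384p)}$, which implies (b). Finally, $\mathbb E(\sum_ie_i)^2\le192p$, and summing over the rows gives (c). ∎

**Proof of Theorem 3.2.** Every $y_\ell$ lies in the unit ball, so $\Pi y_\ell=y_\ell$. Put $z=\Pi\tilde y_{\ell-1}$. Since $\sigma$, $W_\ell$ and $\Pi$ are $1$-Lipschitz,
$$\|\tilde y_\ell-y_\ell\|_2\le\Big\|\frac{K^2}{N_\ell}\psi_\ell(W_\ell)\phi_\ell(z)-W_\ell z\Big\|_2+\|\tilde y_{\ell-1}-y_{\ell-1}\|_2.$$
The rows of $W_\ell$ lie in the unit ball, and $z$ is independent of the offsets of layer $\ell$. Apply Theorem 3.1(c) conditionally on $z$, use Minkowski's inequality, and sum over $\ell$. ∎

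## D Proof of Theorem 4.1

We repeatedly use the standard bound for spherical caps. If $\xi$ is a coordinate of a uniform point of $\mathbb S^{m-1}$, then
$$\mathbb P\{|\xi|>1/2\}\le2e^{-m/8}.\tag{2}$$
Consequently, a maximal subset of $\mathbb S^{m-1}$ with pairwise inner products in $[-1/2,1/2]$ has at least $e^{m/8}/2$ elements.

The following lemma uses the polynomial method for sets with few distances, in the spirit of [7].

**Lemma D.1.** *In the setting of Theorem 4.1, assume $N\le p/\varepsilon$. Suppose that, for each $w$, the score $M(w,\cdot)$ takes at most $V$ values on $\{x:0\le\langle w,x\rangle\le1/8\}$. Then $V\ge cp/(\varepsilon\Lambda)$.*

*Proof.* Choose $u_1,\dots,u_Q\in\mathbb S^{p-3}$ with $|\langle u_i,u_k\rangle|\le1/2$ for $i\ne k$ and $Q/2\ge e^{p/10}$. Let $J=\lfloor1/(200\varepsilon)\rfloor\ge1/(400\varepsilon)$. For $1\le j\le J$, define
$$w_i=\tfrac1{\sqrt2}(1,u_i,0),\qquad x_{kj}=\big(20\sqrt2\,\varepsilon j,\ 6\sqrt2\,\varepsilon u_k,\ *\big),$$
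where $*$ is chosen to give a unit vector. Then
$$\langle w_i,x_{kj}\rangle=20\varepsilon j+6\varepsilon\langle u_i,u_k\rangle\in[0,1/8].$$

Let $S_{ij}=\{M(w_i,x_{kj}):k\ne i\}$. The readout $g_{w_i}$ maps $S_{ij}$ into $[20\varepsilon j-4\varepsilon,\,20\varepsilon j+4\varepsilon]$. It maps $M(w_i,x_{ij})$ to a number at least $20\varepsilon j+5\varepsilon$. Hence $M(w_i,x_{ij})\notin S_{ij}$, and the sets $S_{i1},\dots,S_{iJ}$ are disjoint.

It follows that $\sum_j|S_{ij}|\le V$ for every $i$. By averaging, there is a $j$ such that at least half of the indices $i$ satisfy $|S_{ij}|\le d:=\lfloor800\varepsilon V\rfloor$. For these indices, consider the polynomials
$$F_i(z)=\prod_{s\in S_{ij}}\big(\langle\psi(w_i),z\rangle-s\big),\qquad z\in\mathbb R^N.$$
They have degree at most $d$, and $F_i(\phi(x_{kj}))\ne0$ exactly when $k=i$. They are therefore linearly independent, so
$$e^{p/10}\le\binom{N+d}d\le\big(e(1+N/d)\big)^d.$$

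Write $d=\eta p/\Lambda$, and suppose $\eta\le1$. Since $N\le p/\varepsilon$,
$$\log\big(e(1+N/d)\big)\le\log\frac{2e\Lambda}{\eta\varepsilon}\le2\Lambda+\log\frac1\eta.$$
Thus $1/10\le\eta(2+\log(1/\eta))$. In all cases $\eta\ge c$, which proves the lemma. ∎

**Proof of Theorem 4.1.** If $N>p/\varepsilon$, there is nothing to prove. Otherwise apply Lemma D.1 with $V=N+1$. ∎

## E Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Suppose that $\|R\|_{L^{2d}}\le d/40$, and put $Q=q^m$. Since $Z$ has integer entries,
$$F_{ab}:=e^{2\pi iR_{ab}}=e^{-2\pi i\beta}\,e^{-2\pi i\langle a,b\rangle/q}.$$
Up to a phase, this is the Fourier matrix of $(\mathbb Z/q\mathbb Z)^m$. All its singular values equal $\sqrt Q$.

Let $P_{ab}=\sum_{j<d}(2\pi iR_{ab})^j/j!$. Taylor's theorem gives $|F_{ab}-P_{ab}|\le(2\pi|R_{ab}|)^d/d!$. Therefore
$$\|F-P\|_{L^2}\le\frac{(2\pi\|R\|_{L^{2d}})^d}{d!}\le\Big(\frac{2\pi e}{40}\Big)^d\le\frac12.$$
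The squared Frobenius norm of $F-P$ is thus at most $Q^2/4$. By the Eckart–Young theorem, it is at least $(Q-\operatorname{rank}P)Q$. Hence $\operatorname{rank}P\ge3Q/4$.

On the other hand, $R$ has rank at most $r=q^5m+m+1$. An entrywise polynomial of degree at most $d$ in $R$ has rank at most $\binom{r+d}d$, the number of monomials of degree at most $d$ in $r$ variables. Using $m/200\le d\le m/100$, $r+d\le2q^5m$ and $400e\le2^{11}$, we obtain
$$\operatorname{rank}P\le(400e\,q^5)^{m/100}\le q^{16m/100}<\tfrac34q^m.$$
This is a contradiction. ∎

**Proof of Theorem 4.2.** Since $\sqrt p/N\le1$, we may assume $\rho\le1/4$. Apply the hypothesis with $u=2$ to one pair with inner product $1$ and one with inner product $-1$. With positive probability both errors are at most $1/2$. Hence $2N|\alpha|\ge1$. Replacing $\phi$ by $-\phi$ if necessary, we have $\lambda:=1/\alpha\in(0,2N]$.

Set
$$m=p-2,\qquad q=\lceil N/m\rceil\ge2,\qquad j=\lceil qm/\lambda\rceil,\qquad r=\frac{qm}{j\lambda}\le1.$$
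Then $j\lambda\le qm+\lambda\le4N$. For $a,b\in\{0,\dots,q-1\}^m$, take the unit vectors
$$w_a=\Big(\frac{\sqrt r\,a}{q\sqrt m},\,*,\,0\Big),\qquad x_b=\Big(\frac{\sqrt r\,b}{q\sqrt m},\,0,\,*\Big).$$
They satisfy $j\lambda\langle w_a,x_b\rangle=\langle a,b\rangle/q$. The integer matrix $Z_{ab}=jM(w_a,x_b)$ has rank at most $N\le qm$, and
$$R_{ab}:=Z_{ab}+j\lambda\beta-\langle a,b\rangle/q=j\lambda\big(\alpha M(w_a,x_b)+\beta-\langle w_a,x_b\rangle\big).$$

Let $d=\lfloor m/100\rfloor$. Integrating the tail bound gives $\mathbb E|R_{ab}|^{2d}\le2\,d!\,(4N\rho)^{2d}$. Some realization therefore has $\|R\|_{L^{2d}}\le8N\rho\sqrt d$. Lemma 4.1 now gives $\rho>\sqrt d/(320N)$. ∎

## F Proof of Theorem 2.1

### F.1 Auxiliary Lemmas

We recall standard facts about spherical harmonics [3]. Let $P_d$ be the Gegenbauer polynomial of degree $d$ for $\mathbb S^{p-1}$, normalized by $P_d(1)=1$. On $[-1,1]$,
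$$|P_d|\le1,\qquad|P_d'|\le P_d'(1)=\nu_d:=\frac{d(d+p-2)}{p-1}.\tag{3}$$
If $\xi$ is a coordinate of a uniform point of $\mathbb S^{p-2}$, then Laplace's formula states that
$$P_d(\cos\theta)=\mathbb E(\cos\theta+i\xi\sin\theta)^d.\tag{4}$$

For a measurable embedding, let $\bar M(t)=\mathbb E\,M(Uw,Ux)$, where $\langle w,x\rangle=t$ and $U$ is a uniformly random orthogonal matrix. Let $\psi_d,\phi_d$ be the components of harmonic degree $d$. The Funk–Hecke formula and the Cauchy–Schwarz inequality give
$$\bar M(t)=\sum_{d\ge0}a_dP_d(t),\qquad a_d=\mathbb E_x\langle\psi_d(x),\phi_d(x)\rangle,\qquad\sum_d|a_d|\le N.\tag{5}$$

**Lemma F.1.** *Let $p\ge10$ and $d\ge0$.*

*(a) If $|t|\le3/4$, then $|P_d'(t)|\le C$ and $|P_d''(t)|\le C$.*

*(b) If $|t|\le1/2$, then $|P_d(t)|\le2^{-d/2}+2e^{-(p-1)/8}$.*

*Proof.* Put $t=\cos\theta$ and $z=\cos\theta+i\xi\sin\theta$. Then $|z|^2=1-(1-\xi^2)\sin^2\theta$, so $1-|z|\ge(1-\xi^2)/5$ when $|t|\le3/4$. Also $|\partial_\theta z|\le1$ and $\partial_\theta^2z=-z$. The first two $\theta$-derivatives of $z^d$ are therefore bounded by
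$$d(d-1)|z|^{d-2}+d|z|^{d-1}\le3(1-|z|)^{-3}.$$
The variable $1-\xi^2$ has the Beta$(\frac{p-2}2,\frac12)$ distribution, so
$$\mathbb E(1-\xi^2)^{-3}=\prod_{j=1}^3\frac{p-1-2j}{p-2-2j}\le3.$$
Differentiating (4) and changing variables from $\theta$ to $t$ proves (a).

For (b), note that $|z|^2\le1/2$ when $|t|,|\xi|\le1/2$, and use (2). ∎

**Lemma F.2.** *Let $p\ge10$ and $\varepsilon\le1/4$. A measurable $\varepsilon$-faithful embedding satisfies*
$$|M(w,x)-\bar M(\langle w,x\rangle)|\le C\varepsilon\sum_{d\ge1}|a_d|\qquad\text{whenever }|\langle w,x\rangle|\le1/2.$$

*Proof.* Let $t=\langle w,x\rangle$. By faithfulness, $M(w,x)$ lies in $[\bar M(t-\varepsilon),\bar M(t+\varepsilon)]$, and so does its rotational average $\bar M(t)$. Equation (5) and Lemma F.1(a) bound the length of this interval. ∎

Measurability costs nothing in our lower bounds. Compose both encoders with a measurable nearest-point map onto a finite $\varepsilon/4$-net. Each inner product changes by at most $\varepsilon/2$, so the result is measurable and $2\varepsilon$-faithful. Symmetry is preserved. We make this replacement and rename the accuracy below.

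### F.2 Proof of the Main Theorem

The upper bound follows from Theorem 3.1(a) with $k=\lceil17K^2/\varepsilon\rceil$. For the lower bound, consider an $\varepsilon$-faithful embedding.

**Step 1. Reductions.** The score takes at most $N+1$ values, and faithfulness requires at least $\lfloor2/\varepsilon\rfloor+1$. Thus $N\ge1/\varepsilon$, which settles the case $p<200$.

The map $\phi$ must also be injective on any set with pairwise inner products at most $1/2$. By (2), $N\ge cp$, which settles the case $\varepsilon>\varepsilon_0$.

We may therefore assume that $p\ge200$, that $\varepsilon$ is sufficiently small, and that the embedding is measurable. Put $m=p-3$. We may also assume $N\le m/\varepsilon$.

**Step 2. A point of large slope.** For pairs with inner product in $[0,1/8]$, the score is an integer in $[\bar M(-1/4),\bar M(1/4)]$. By (1), Lemma D.1 applies and gives
$$\bar M(1/4)-\bar M(-1/4)+1\ge\frac{cp}{\varepsilon\Lambda}.$$
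By the mean value theorem, there is $t_0\in[-1/4,1/4]$ with
$$\lambda:=\bar M'(t_0)\ge\frac{cp}{\varepsilon\Lambda}.$$

**Step 3. Local linearization.** By (5) and Lemma F.1(a), $|\bar M''|\le CN$ on $[-3/4,3/4]$. Taylor's theorem and Lemma F.2 give
$$|M(w,x)-\bar M(t_0)-\lambda(t-t_0)|\le C\varepsilon N\tag{6}$$
whenever $t=\langle w,x\rangle\in[t_0,t_0+\sqrt\varepsilon]$.

**Step 4. Applying the integrality lemma.** Set $q=\lceil\varepsilon^{-1/5}\rceil$ and $r=qm/\lambda$. By Step 2, $r\le C\varepsilon^{4/5}\Lambda\le\sqrt\varepsilon$ for small $\varepsilon$. For $a,b\in\{0,\dots,q-1\}^m$, define unit vectors in $\mathbb R^p$ by
$$w_a=\Big(\sqrt{|t_0|},\ \frac{\sqrt r\,a}{q\sqrt m},\ *,\ 0\Big),\qquad x_b=\Big(\operatorname{sign}(t_0)\sqrt{|t_0|},\ \frac{\sqrt r\,b}{q\sqrt m},\ 0,\ *\Big).$$
Their inner product $t$ lies in $[t_0,t_0+r]$ and satisfies $\lambda(t-t_0)=\langle a,b\rangle/q$.

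The integer matrix $Z_{ab}=M(w_a,x_b)$ has rank at most $N\le q^5m$. By (6),
$$|Z_{ab}-\bar M(t_0)-\langle a,b\rangle/q|\le C\varepsilon N\qquad\text{for all }a,b.$$
Lemma 4.1 gives $C\varepsilon N>m/8000$, which completes the proof. ∎

## G Proofs of Theorem 2.2 and Proposition 5.1

Throughout this section, $\varepsilon$ is sufficiently small, $p\ge32\Lambda$, and $s=1/(12\Lambda^2)$. Let $H_u$, $u\ge0$, be the heat semigroup on the sphere, with time scaled so that it multiplies harmonics of degree $d$ by $e^{-u\nu_d}$. Each $H_u$ is a Markov operator that preserves the uniform measure.

### G.1 Auxiliary Lemmas

The first lemma is a continuous version of Alon's argument [2].

**Lemma G.1.** *Let $A(x,y)=\langle f(x),g(y)\rangle$, with $f,g:\mathbb S^{p-1}\to\mathbb R^N$ bounded and measurable. Then $(\mathbb E_xA(x,x))^2\le N\|A\|_{L^2}^2$. For every even $r\ge2$,*
$$(\mathbb E_xA(x,x))^2\le\frac{e(N+r)}r\|A\|_{L^{2r}}^2.$$

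*Proof.* The squared trace of a finite-rank operator is at most its rank times its squared Hilbert–Schmidt norm. This is the first claim. The pointwise power $A^r$ has rank at most $\binom{N+r-1}r\le(e(N+r)/r)^r$. Apply the first claim to $A^r$, and use $\mathbb E_xA(x,x)^r\ge(\mathbb E_xA(x,x))^r$. ∎

**Lemma G.2.** *There is a signed combination $T$ of heat operators, with coefficients of total absolute value one, that multiplies harmonics of degree $d$ by $\mu_d\in[0,1]$, where:*

*(a) $\mu_0=0$, and $\mu_d\ge1/8$ whenever $s\nu_d\ge2$;*

*(b) $\mu_d|P_d(t)|\le3\varepsilon$ for all $d$ and $|t|\le1/2$.*

*Proof.* Let $v$ be the $2\pi$-periodic function equal to $\max(0,1-2|\theta|/\pi)$ on $[-\pi,\pi]$. It is a multiple of the autocorrelation of an interval, so its Fourier coefficients $v_j$ are nonnegative. They satisfy $\sum_jv_j=1$ and $v_0=1/4$. Define
$$T=\sum_{j\in\mathbb Z}(-1)^jv_jH_{sj^2}.$$
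For a standard normal variable $\gamma$,
$$\mu_d=\sum_j(-1)^jv_je^{-s\nu_dj^2}=\mathbb E\,v\big(\pi+\sqrt{2s\nu_d}\,\gamma\big).$$
The second expression shows that $\mu_d\in[0,1]$ and $\mu_0=0$. If $s\nu_d\ge2$, the first gives $\mu_d\ge\frac14-\frac34e^{-2}\ge\frac18$.

If $d\ge3\Lambda$, part (b) follows from Lemma F.1(b). If $1\le d<3\Lambda$, then $\nu_d\le2d\le6\Lambda$. Since $v(\pi+\theta)=0$ for $|\theta|\le\pi/2$,
$$\mu_d\le\mathbb P\big\{\sqrt{2s\nu_d}\,|\gamma|>\pi/2\big\}\le2\exp\Big(-\frac{\pi^2}{16s\nu_d}\Big)\le2e^{-\Lambda}=2\varepsilon.\qquad∎$$

**Lemma G.3.** *Let $a_d\ge0$, $a=\sum_{d\ge1}a_d<\infty$, and $h(\theta)=\sum_{d\ge1}a_d(1-P_d(\cos\theta))$. Suppose that $h(\operatorname{angle}(x,y))$ satisfies the triangle inequality on $\mathbb S^{p-1}$. Then*
$$\sum_d\mu_da_d\ge ca/\Lambda.$$

*Proof.* Put $\theta_0=\sqrt s/12$ and $\tau=\sum_{s\nu_d\ge2}a_d$. Two points at angle $\theta$ can be joined by at most $\theta/\theta_0+2$ steps of angle exactly $\theta_0$: follow a geodesic, and close the remaining gap with two steps. Hence
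$$h(\theta)\le(\theta/\theta_0+2)\,h(\theta_0).\tag{7}$$

Let $\Theta$ be the angle moved in one step of $H_s$. Then $\mathbb EP_d(\cos\Theta)=e^{-s\nu_d}$. Since $\nu_1=1$, we have $\mathbb E\Theta^2\le\frac{\pi^2}2\mathbb E(1-\cos\Theta)\le9s$. By (7),
$$F:=\sum_{d\ge1}a_d(1-e^{-s\nu_d})=\mathbb Eh(\Theta)\le38\,h(\theta_0).$$

By (3), $1-P_d(\cos\theta_0)\le\min(2,\nu_d\theta_0^2/2)$. Also $u\le3(1-e^{-u})$ for $0\le u\le2$. Splitting the sum at $s\nu_d=2$ gives
$$h(\theta_0)\le\frac F{96}+2\tau\le\frac{38}{96}h(\theta_0)+2\tau.$$
Thus $h(\theta_0)\le4\tau$.

The mean of $h$ over independent uniform pairs is $a$. Using (7) again,
$$a\le\frac4{\theta_0}h(\theta_0)\le\frac{192\,\tau}{\sqrt s}.$$
Lemma G.2(a) now gives $\sum_d\mu_da_d\ge\tau/8\ge ca/\Lambda$. ∎

### G.2 Proof of Theorem 2.2

By [11, Theorem 2.2], some sign embedding with $N\le Cp/\varepsilon^2$ satisfies $|\mathcal D_H(\phi(x),\phi(y))-\mathcal D_G(x,y)|\le\varepsilon/7$ on the whole sphere. Increasing an inner product by $\varepsilon$ decreases $\mathcal D_G$ by at least $\varepsilon/\pi>2\varepsilon/7$. This embedding is therefore $\varepsilon$-faithful, which proves the upper bound.

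For the lower bound, Theorem 2.1 covers $\varepsilon>\varepsilon_0$. For smaller $\varepsilon$, take a measurable symmetric $\varepsilon$-faithful embedding.

**Step 1. Deviation from the average.** In (5), all $a_d$ are nonnegative and their sum is $N$. Faithfulness implies $a:=\sum_{d\ge1}a_d>0$. The function $N-M(x,y)$ is a pseudometric, and so is its rotational average
$$h(\theta)=N-\bar M(\cos\theta)=\sum_{d\ge1}a_d(1-P_d(\cos\theta))\in[0,2a].$$

Put $E(x,y)=M(x,y)-\bar M(\langle x,y\rangle)$. Lemma F.2 gives $|E|\le Ca\varepsilon$ when $|\langle x,y\rangle|\le1/2$. In particular, $N-M\le Ca$ on orthogonal pairs. Any two points have a common orthogonal point, so the triangle inequality gives $N-M\le Ca$ everywhere. Hence $|E|\le Ca$ everywhere.

**Step 2. Filtering.** Define $A(x,y)=\langle\phi(x),(T\phi)(y)\rangle$. By Lemma G.3,
$$\mathbb E_xA(x,x)=\sum_d\mu_da_d\ge ca/\Lambda.$$
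Writing $T_y$ for the action of $T$ on the second variable, we have
$$A=T_yE+B,\qquad B(x,y)=\sum_d\mu_da_dP_d(\langle x,y\rangle).$$
The operator $T_y$ is a contraction on every $L^r$. By Lemma G.2, $|B|\le3a\varepsilon$ when $|\langle x,y\rangle|\le1/2$, and $|B|\le a$ everywhere.

**Step 3. Bounding the rank.** Let $r$ be the largest even integer not exceeding $p/(16\Lambda)$. Then $r\ge p/(32\Lambda)$. By (2) and the preceding bounds,
$$\|A\|_{L^{2r}}\le\|E\|_{L^{2r}}+\|B\|_{L^{2r}}\le Ca\Big(\varepsilon+(2e^{-p/8})^{1/(2r)}\Big)\le Ca\varepsilon.$$
Lemma G.1 gives $N+r\ge cr/(\varepsilon^2\Lambda^2)$. For small $\varepsilon$, it follows that $N\ge cp/(\varepsilon^2\Lambda^3)$. ∎

### G.3 Proof of Proposition 5.1

By Grothendieck's identity, $\frac2\pi\arcsin t$ is the rotational average of the score of the one-bit embedding $x\mapsto\operatorname{sign}(x_1)$. Its coefficients in (5) are therefore nonnegative, with $a_0=0$ and $a=1$. The associated function $h(\theta)=2\theta/\pi$ satisfies the triangle inequality.

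Define $B$ and $r$ as in Section G.2. Then $B(x,x)\ge c/\Lambda$ and $\|B\|_{L^2}\le\|B\|_{L^{2r}}\le C\varepsilon$. With $E$ as in the proposition, put
$$A(w,x)=\langle\psi(w),(T\phi)(x)\rangle=B(w,x)+(T_xE)(w,x).$$

In case (a), $|T_xE|\le\varepsilon$ everywhere. Thus $\mathbb E_xA(x,x)\ge c/\Lambda-\varepsilon$ and $\|A\|_{L^{2r}}\le C\varepsilon$. For small $\varepsilon$, Lemma G.1 gives $N\ge cp/(\varepsilon^2\Lambda^3)$.

In case (b), Minkowski's inequality shows that $T_xE$ has root mean square at most $\varepsilon$ at every pair. Average the first inequality of Lemma G.1 over the random maps and apply Jensen's inequality. This gives
$$(c/\Lambda-\varepsilon)^2\le N\,\mathbb E\|A\|_{L^2}^2\le CN\varepsilon^2,$$
so $N\ge c/(\varepsilon^2\Lambda^2)$ for small $\varepsilon$. ∎
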